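\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Fingerprinting Codes for Tracing a Few Pirates under the Averaging Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the length of randomized binary fingerprinting codes for $M$ users under the noiseless averaging attack. The coalition has an unknown size, at most $t$, and the decoder must name $r$ of its members (all of them if there are fewer) with error probability $\epsilon\le 1/2$. Put $\ell=\min\{t,r+\ln(1/\epsilon)\}$ and $K=\sum_{m\le t}\min\{1,\ell/m\}$. For $\ell\le M^{1/8}$, we show that the optimal length is $\Theta(K\log M/\log 2K)$. Thus, for fixed $\epsilon$, the best rate for tracing one pirate is $\Theta(\log\log t/\log t)$, and the optimal length for coalitions of unrestricted size is $\Theta(\log^2M/\log\log M)$. When $r\to\infty$, $r=M^{o(1)}$, $\epsilon\to0$ and $\ln(1/\epsilon)=o(r)$, we also find the leading constant: the optimal length is $(2+o(1))K\log(M/\sqrt t)/\log K$. The converses hold for all codes and decoders. The codes resist every linear attack whose weights are independent of the key. For one pirate, positive weights and $\epsilon\ge1/t$, we give an order-optimal code with a nearly linear-time decoder. Finally, for fixed $t$ and $M\to\infty$, the order-optimal rates remain achievable when the pirates choose their weights after comparing their copies.
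\end{abstract}

\section{Introduction}

A distributor who wants to trace illegal copies of its data can embed a different fingerprint in each licensed copy \cite{BS}. Several users may then combine their copies in order to hide their identities. For multimedia content, the basic attack of this kind is to average the copies \cite{TWWL}. Lin, Shahmohammadi and El Gamal \cite{LSE} asked at what rate a binary code can identify \emph{one} out of $t$ such pirates, and at what decoding cost. They obtained the rate $2^{-(t-1)}$ with a minimum distance decoder that does not depend on $t$. They also showed that a decoder designed for $t=3$ does better.

Identifying \emph{all} the pirates is the classical problem of coin weighing with a spring scale \cite{ER,Lind,CM}. Its optimal rate is of order $(\log t)/t$, also for unequal weights \cite{Dy,BM}. Fingerprinting versions are studied in \cite{FGHM,Vor}. Tracing a prescribed number of pirates was recently considered in \cite{YGZHK}, with zero error and with a decoder that sees only which symbols occur in each position.

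When errors are allowed, tracing one pirate is the problem of finding one element in the support of a vector from linear measurements. The subsampling method of \cite{JST} solves it for all coalition sizes, with constant error probability, using $O(\log^2M)$ binary measurements; see also \cite{CS}. The measurements must carry $\Omega(\log^2M)$ bits in total \cite{JST}, and Kapralov \emph{et al.}\ \cite{KNP} found the optimal number of bits as a function of $r$ and $\epsilon$. However, one coordinate of an average can carry about $\log M$ bits. For one pirate and constant error, these results therefore bound the code length from below only by the trivial $\Omega(\log M)$.

We close this gap. The answer depends on an \emph{effective coalition size} $K\approx\ell\ln(et/\ell)$, where $\ell=\min\{t,r+\ln(1/\epsilon)\}$. For $\ell\le M^{1/8}$, tracing $r$ out of at most $t$ pirates takes the same length, up to a constant factor, as tracing a whole coalition of size $K$. When $r$ grows, with $r=M^{o(1)}$, $\epsilon\to0$ and $\ln(1/\epsilon)=o(r)$, we determine the leading constant as well. If $\epsilon\le e^{-t}$, as happens for the fixed $t$ and exponentially small errors of \cite{LSE}, then $K=t$ and tracing one pirate is as hard as tracing all. For fixed $\epsilon$, on the other hand, the optimal rate is of order $\log\log t/\log t$.

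The proofs build on several earlier ideas. The encoder assigns the users to levels of increasing size, as in \cite{JST}. It then superimposes the levels using the triangular structure behind optimal coin weighing \cite{Lind,CM}, in the Fourier form of \cite{Bsh}. The converse removes pirates one at a time and compresses the coalition. This method, including the use of geometrically spaced removals, is due to \cite{KNP}. Our main addition to it is to store only the sum of the roughly $K$ fingerprints that the decoder recovers, and to predict even this sum from a small sample. The cost of a coordinate then falls from $\log t$ bits to about $\frac12\log K$ bits, which is what the encoder attains.

Section~\ref{sec:not} defines the model, and Section~\ref{sec:main} proves the two main theorems. Section~\ref{sec:fast} gives a low complexity scheme for one pirate. Section~\ref{sec:inf} treats pirates who inspect their copies before choosing the weights, and Section~\ref{sec:con} lists what remains open.

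\section{Notations and Problem Statement}\label{sec:not}

We write $\log$ for the binary logarithm, $H(\cdot)$ for entropy in bits, $[M]=\{1,\dots,M\}$, and $(M)_t=M(M-1)\cdots(M-t+1)$. Let $1\le r\le t\le M$. A code of length $n$ consists of a random key $\kappa$ and, for each value of the key, fingerprints $\mathbf x_1,\dots,\mathbf x_M\in\{\pm1\}^n$ and a decoder $g_\kappa$. The decoder maps a vector of $\mathbb R^n$ to a set of at most $r$ users.

In a \emph{linear attack}, a coalition $U\subseteq[M]$ with $1\le|U|\le t$ produces
\[
\mathbf y=\sum_{u\in U}w_u\mathbf x_u ,
\]
where the weights $w_u$ are nonzero real numbers. The \emph{averaging attack} is the case $w_u=1/|U|$. The decoder knows neither $|U|$ nor the weights. It \emph{succeeds} if $g_\kappa(\mathbf y)\subseteq U$ and $|g_\kappa(\mathbf y)|=\min\{r,|U|\}$.

\begin{definition}
The error probability of a code is the maximum, over fixed $U$ and fixed admissible weights, of the probability over $\kappa$ that the decoder does not succeed. We denote by $n^{\rm av}(M,t,r,\epsilon)$ and $n^{\rm lin}(M,t,r,\epsilon)$ the least length with error probability at most $\epsilon$ under the averaging attack and under all linear attacks, respectively.
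\end{definition}

Clearly $n^{\rm av}\le n^{\rm lin}$. Our converses use only that the error probability, averaged over the coalitions of each size $m\le t$, is at most $\epsilon$.

For real $\ell>0$, define
\[
K(\ell,t)=\sum_{m=1}^t\min\{1,\ell/m\}.
\]
This function is nondecreasing and subadditive in $\ell$, and it equals $t$ for $\ell\ge t$. Comparison with an integral gives
\begin{equation}\label{eq:K}
\ell\ln(et/\ell)-1\le K(\ell,t)\le\ell\ln(et/\ell),\qquad 1\le\ell\le t .
\end{equation}

We use the Chernoff bounds for a binomial or hypergeometric variable $X$ \cite{Hoef}. For $0<\eta\le1$, they give $P(X\ge(1+\eta)\mu)\le e^{-\eta^2\mu/3}$ and $P(X\ge6\mu)\le2^{-6\mu}$ if $\mathbb EX\le\mu$. They give $P(X\le(1-\eta)\mu)\le e^{-\eta^2\mu/2}$ if $\mathbb EX\ge\mu$.

\section{The Averaging Attack}\label{sec:main}

Our first result gives the order of the optimal length.

\begin{theorem}\label{th:order}
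Let $M$ be sufficiently large, $1\le r\le t\le M$ and $0<\epsilon\le1/2$. Suppose that $\ell=\min\{t,r+\ln(1/\epsilon)\}$ is at most $M^{1/8}$, and put $K=K(\ell,t)$. Then both $n^{\rm av}(M,t,r,\epsilon)$ and $n^{\rm lin}(M,t,r,\epsilon)$ are
\[
\Theta\!\left(\frac{K\log M}{\log 2K}\right),
\]
with absolute implied constants.
\end{theorem}

The encoder rests on two lemmas. The first lets many classes of users share the same binary coordinates, while each class uses a large alphabet. For integers $1\le h\le d$, let
\[
\mathcal A_h=\{-1+2^{1-h}i:0\le i\le2^h\},\qquad B=|\{a\subseteq[d]:|a|\ge h\}| .
\]

\begin{lemma}\label{lem:mux}
Let the users be divided into levels $1,\dots,L$. Divide the levels into $G=\lceil L/B\rceil$ groups of $B$ consecutive levels, the last group possibly being smaller. Suppose that each user $u$ in group $i$ has an inner word $\mathbf c_u\in\mathcal A_h^{\nu_i}$. Then there are fingerprints $\mathbf x_u\in\{\pm1\}^n$, with $n=2^d\sum_i\nu_i$, and linear maps $\Phi_1,\dots,\Phi_L$ such that
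\[
\Phi_j\mathbf x_u=\mathbf c_u\ \text{ if $u$ has level $j$},\qquad
\Phi_j\mathbf x_u=\mathbf 0\ \text{ if $u$ has level greater than $j$}.
\]
\end{lemma}

\begin{IEEEproof}
Each inner coordinate of each group receives a block of $2^d$ positions, indexed by $z\in\{\pm1\}^d$. List the subsets of $[d]$ of size at least $h$ as $a_1,\dots,a_B$, in order of nonincreasing size, and put $\chi_a(z)=\prod_{k\in a}z_k$.

Consider a user in the $p$th level of the group, with inner symbol $c$. This user writes $\chi_{a_p}(z)\sigma(z)$ in the block. Here $\sigma$ is a uniformly chosen $\pm1$ function that has mean $c$ and depends only on the variables in $a_p$. Such functions exist because $|a_p|\ge h$. A user outside the group fills the block with a single uniformly random sign. These choices are independent over users and blocks.

The map of the $p$th level takes the mean of $\chi_{a_p}(z)x(z)$ over each block of the group. For a user of that level, the mean is $c$. For a constant block it is zero, since $a_p\neq\emptyset$. If $p'>p$, some variable of $a_p$ is absent from $a_{p'}$, so the mean is also zero for a user of the $p'$th level.
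\end{IEEEproof}

The second lemma supplies the inner words. It is proved in the Appendix.

\begin{lemma}\label{lem:inner}
There is a function $\psi(q,s)=O(s/\log(q\sqrt s))$, with $\psi(q,s)\le(1+o(1))s/\log(q\sqrt s)$ as $qs\to\infty$, for which the following holds. Let $M\ge2^{24}$ and $1\le N,s\le M$. Give at most $N$ users independent uniform words of length
\begin{equation}\label{eq:nu}
\nu(N)=4s+\left\lceil\psi(q,s)\log\big(N(s\log M)^9\big)\right\rceil
\end{equation}
over an arithmetic progression of $q\ge2$ real numbers that is symmetric about zero. Fix a set $V$ of at most $s$ users. Except with probability $4^{-s}(s\log M)^{-2}$, the words of $V\cup V'$ are linearly independent for every set $V'$ of at most $s$ users.
\end{lemma}

On this event, a linear combination of the words of $V$ has only one representation with at most $s$ nonzero weights.

\begin{IEEEproof}[Proof of Theorem~\ref{th:order}]
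We keep the parameters free, since they will be used again. Let $0<\eta\le1/2$, and let $\theta$ be a real number with $\max\{r/(1-\eta),\eta^{-2}\}\le\theta\le t$. Put $\eta'=\eta-1/\theta\ge\eta/2$ and
\[
s=\lceil(1+\eta)\eta\theta\rceil,\qquad
L=\left\lceil\frac1{\eta'}\right\rceil+\left\lceil\frac{\ln(t/\theta)}{\ln(1+\eta')}\right\rceil .
\]
Then $1/\eta\le s\le\theta$ and $L\le8s\log M\le(s\log M)^2$.

\medskip\noindent\textbf{Encoder:}
Let $b_*=\theta M/t$, $b_0=0$, and
\[
b_j=\min\big\{M,\ b_{j-1}+\lfloor\eta\max\{b_*,b_{j-1}\}\rfloor\big\}.
\]
Since $b_*\ge\theta$, the rounded term is at least $\eta'\max\{b_*,b_{j-1}\}$. Hence $b_L=M$. Also $b_j\le b_*(1+\eta)^j$.

Rank the users by a uniformly random permutation. Level $j$ consists of the users with ranks in $(b_{j-1},b_j]$. Choose $1\le h\le d$, put $q=2^h+1$, and group the levels as in Lemma~\ref{lem:mux}. The users of group $i$ receive independent uniform inner words over $\mathcal A_h$, of length $\nu_i=\nu(b_{\min\{iB,L\}})$. Lemma~\ref{lem:mux} then gives the fingerprints.

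\medskip\noindent\textbf{Decoder:}
For $j=1,2,\dots,L$, write $\Phi_j\mathbf y$ as a combination of at most $s$ inner words of level $j$, and declare failure if this cannot be done uniquely. Record the users with nonzero weights, and subtract their weighted fingerprints from $\mathbf y$. As soon as at least $r$ users have been recorded, output $r$ of them and stop. If this never happens, output all the recorded users.

\medskip\noindent Achievability:
Fix a coalition of size $m\le t$, and put $b=\theta M/m\ge b_*$. Call level $j$ \emph{relevant} if $b_{j-1}<b$. The relevant levels form an initial segment. Each has at most $\eta b$ users, and together they have between $\min\{M,b\}$ and $(1+\eta)b$ users.

The number $N_j$ of pirates in a relevant level is hypergeometric. Its mean $\mu_j$ is at most $\eta\theta$, and $\sum_j\mu_j\le(1+\eta)\theta$. Conditioning on one given pirate being in level $j$, we get
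\[
P(N_j>s)\le\frac1s\,\mathbb E\big[N_j\mathbf 1\{N_j>s\}\big]=\frac{\mu_j}{s}P(N_j'\ge s)\le\frac{\mu_j}{s}e^{-\eta^3\theta/3},
\]
where $N_j'$ is hypergeometric with mean at most $\mu_j$. Hence the probability that some relevant level has more than $s$ pirates is at most $\eta^{-1}e^{-\eta^3\theta/3}$.

If $b\ge M$, the relevant levels contain all the pirates. Otherwise, the mean number of pirates in them is at least $\theta$, and they contain fewer than $r$ pirates with probability at most $e^{-\eta^2\theta/2}$.

Now condition on ranks for which neither failure occurs. Apply Lemma~\ref{lem:inner} to each relevant level, with $V$ its set of pirates. The exceptional events have total probability at most $4^{-s}$. Outside them, Lemma~\ref{lem:mux} and induction on $j$ show that the decoder finds the pirates and their weights in every relevant level that it visits. If $m\ge r$, it stops within the relevant levels. If $m<r$, every level is relevant. The error probability is therefore at most
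\begin{equation}\label{eq:err}
\eta^{-1}e^{-\eta^3\theta/3}+e^{-\eta^2\theta/2}+4^{-s}\le2\eta^{-1}e^{-\eta^3\theta/3}.
\end{equation}

Take $\eta=1/2$ and $\theta=2r+24\ln(4/\epsilon)$, so that \eqref{eq:err} is at most $\epsilon$. Suppose first that $\theta\le t$. Then $\theta=O(\ell)$, and $Ls=O(K)$ by \eqref{eq:K}. Choose $d=\lceil\log2L\rceil$ and $h=\lceil d/2\rceil$. Then $B\ge2^{d-1}\ge L$, so there is one group. Moreover $2^d\le4L$ and $q\ge\sqrt{2L}$. By \eqref{eq:nu}, the length is
\[
O\!\left(Ls+\frac{Ls\log M}{\log2Ls}\right)=O\!\left(\frac{K\log M}{\log2K}\right).
\]

Suppose next that $\theta>t$. Then $t=O(\ell)$ and $K=\Theta(t)$. Apply Lemma~\ref{lem:inner} with the alphabet $\{\pm1\}$, $N=M$, $s=2t$ and $V=\emptyset$. It gives a code of length $O(t\log M/\log2t)$ in which any $2t$ words are independent. This code traces every coalition without error.

\medskip\noindent Converse:
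Fix any code of length $n$ with error probability at most $\epsilon$ under averaging, and assume for now that $t\le M/2$.

\emph{Step 1: A compression inequality.}
Let $\mathbf U=(U_1,\dots,U_t)$ be a random tuple of distinct users, which may depend on $\kappa$. Let $S_m=\{U_1,\dots,U_m\}$, and let $\mathbf y_m$ be the average of the fingerprints of $S_m$. Let $J\subseteq[t]$ be a random set such that $U_m\in g_\kappa(\mathbf y_m)$ for every $m\in J$. Put
\[
k=\mathbb E|J|,\qquad\Delta=\log(M)_t-H(\mathbf U\mid\kappa).
\]
We claim that for every $0<\delta<1$,
\begin{equation}\label{eq:comp}
\frac n2\log\Big(2\pi e\Big(\frac{2k}\delta+1\Big)\Big)\ \ge\ (1-\delta)k\log\frac M{2r}-H(J)-k-\Delta .
\end{equation}

Let $\xi_1,\dots,\xi_t$ be Bernoulli($\delta$) variables, independent of each other and of everything else. Put $J_0=\{m\in J:\xi_m=1\}$ and $J_1=J\setminus J_0$. Let $\mathbf b_m=(\mathbf x_{U_m}+\mathbf 1)/2\in\{0,1\}^n$ and $\mathbf z_i=\sum_{m\in J_i}\mathbf b_m$. Let $\mathbf v$ be $\mathbf z_1$ minus the nearest integer vector to $\frac{1-\delta}\delta\mathbf z_0$. Consider the following description:
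\begin{enumerate}
\item the sets $J$ and $J_1$;
\item the users $U_m$ with $m\notin J_1$;
\item for each $m\in J_1$, the position of $U_m$ in the sorted list $g_\kappa(\mathbf y_m)$;
\item the vector $\mathbf v$.
\end{enumerate}

This description and the key determine $\mathbf U$. Indeed, items 1 and 2 give $\mathbf z_0$. Item 4 then gives $\mathbf z_1$, and hence the sum of all the fingerprints of $S_t$. Now go through $m=t,t-1,\dots,1$. From the sum over $S_m$ we know $\mathbf y_m$. We read $U_m$ from item 2, or we run the decoder and use item 3. Subtracting $\mathbf x_{U_m}$ gives the sum over $S_{m-1}$.

Item 1 has entropy at most $H(J)+k$. Given item 1, items 2 and 3 together take at most
\[
(M)_{t-|J_1|}\,r^{|J_1|}\le(M)_t\,(2r/M)^{|J_1|}
\]
values, and $\mathbb E|J_1|=(1-\delta)k$. For item 4, note that
\[
\mathbf z_1-\frac{1-\delta}\delta\mathbf z_0=\sum_{m\in J}\Big(1-\frac{\xi_m}\delta\Big)\mathbf b_m .
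\]
Given $(\kappa,\mathbf U,J)$, the coefficients on the right are independent, with mean zero and variance at most $1/\delta$. Therefore $\mathbb Ev_i^2\le2k/\delta+1/2$ for every coordinate $i$. An integer variable satisfies $H(v_i)\le\frac12\log(2\pi e(\mathbb Ev_i^2+\frac1{12}))$ \cite{CT}. The sum of these entropy bounds is at least $H(\mathbf U\mid\kappa)$, which proves \eqref{eq:comp}.

\emph{Step 2: The dependence on $r$.}
Let $\mathbf U$ be uniform and independent of $\kappa$, so that $\Delta=0$. Let $J=\{m:U_m\in g_\kappa(\mathbf y_m)\}$. Write $p_m=\min\{1,r/m\}$ and $K_r=K(r,t)$. Given $S_m$ and $\kappa$, the user $U_m$ is uniform in $S_m$. Hence
\[
(1-\epsilon)p_m\le P(m\in J)\le p_m,\qquad(1-\epsilon)K_r\le k\le K_r .
\]
The binary entropy of $p$ is at most $p\log(e/p)$, which increases on $[0,1]$. Thus $H(J)\le\sum_mp_m\log(e/p_m)$. The function $(r/x)\ln(x/r)$ is unimodal for $x\ge r$, with maximum $1/e$, and $r\ln(t/r)\le K_r$ by \eqref{eq:K}. It follows that
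\[
\sum_mp_m\ln\frac1{p_m}\le\frac r2\ln^2\frac tr+\frac1e\le K_r\ln\sqrt t+\frac1e .
\]
So $H(J)+k\le K_r(\log\sqrt t+3)$. Since $6\pi e<52$, inequality \eqref{eq:comp} gives
\begin{equation}\label{eq:convr}
\frac n2\log\frac{52K_r}\delta\ \ge\ K_r\Big[(1-\delta)(1-\epsilon)\log\frac M{2r}-\log\sqrt t-3\Big].
\end{equation}

\emph{Step 3: The dependence on $\epsilon$.}
Let $\lambda\ge1$, $m_1=1$ and $m_{i+1}=\lceil e^{1/\lambda}m_i\rceil$. Let $T$ be the set of those $m_i$ that are at most $t$, and let $\tau=|T|$. We have $m_{i+1}+\lambda\le e^{1/\lambda}(m_i+\lambda)$ and $m_{\tau+1}\ge t+1$. Therefore
\begin{equation}\label{eq:tau}
\tau\ge\lambda\ln\Big(1+\frac t{1+\lambda}\Big)\ge\frac13K(\lambda,t).
\end{equation}
The second inequality holds because $\ln(1+x/2)$ is at least $x/3$ for $0\le x\le1$, and at least $\frac13\ln(ex)$ for $x\ge1$.

Draw a uniform $t$-set $S_t$, independently of $\kappa$. For $m=t,\dots,1$, choose $U_m\in S_m$ as follows and set $S_{m-1}=S_m\setminus\{U_m\}$. If $m\in T$ and the decoder succeeds on $S_m$, take the smallest user in its output and put $m$ in $J$. Otherwise take a uniform member of $S_m$.

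Given $\kappa$, every tuple has probability at most $\binom Mt^{-1}\prod_{m\in[t]\setminus T}m^{-1}\le t^\tau/(M)_t$. Hence $\Delta\le\tau\log t$. Also $H(J)\le\tau$ and $k\le\tau$.

To bound $k$ from below, fix $m\in T$ and an $m$-set $A$. The set $S_t$ contains $A$ with probability $\binom tm/\binom Mm$. If $A$ is still present at a step $m'>m$ outside $T$, it survives that step with probability $1-m/m'$. Since $\prod_{m'=m+1}^t(1-m/m')=\binom tm^{-1}$, we obtain
\[
\binom MmP(S_m=A\mid\kappa)\le\prod_{m'\in T,\ m'>m}\Big(1-\frac m{m'}\Big)^{-1}\le\prod_{i\ge1}\big(1-e^{-i/\lambda}\big)^{-1}\le e^{\lambda\pi^2/6}.
\]
The last step uses $\int_0^\infty-\ln(1-e^{-x})\,dx=\pi^2/6$. Sum over the sets $A$ on which the decoder fails, and average over $\kappa$. This shows that $P(m\notin J)\le\epsilon'$, where $\epsilon'=\epsilon e^{\lambda\pi^2/6}$. So $k\ge(1-\epsilon')\tau$, and \eqref{eq:comp} gives
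\begin{equation}\label{eq:conve}
\frac n2\log\frac{52\tau}\delta\ \ge\ \tau\Big[(1-\delta)(1-\epsilon')\log\frac M{2r}-\log t-2\Big].
\end{equation}

\emph{Step 4: Combining the bounds.}
For general $t$, replace $t$ by $\min\{t,\lfloor M^{1/4}\rfloor\}$. The code remains valid. Since $r\le\ell\le M^{1/8}$, this changes $K$ by at most a constant factor, by \eqref{eq:K}.

Take $\delta=1/4$ and $\lambda=(6/\pi^2)\ln(1/(2\epsilon))$, so that $\epsilon'=1/2$. For large $M$, the brackets in \eqref{eq:convr} and \eqref{eq:conve} are both at least $\frac1{16}\log M$. Hence $n=\Omega(x\log M/\log2x)$ for $x=K(r,t)$. If $\lambda\ge1$, the same holds for $x=K(\lambda,t)$, by \eqref{eq:tau}. Finally, $\ln(1/\epsilon)\le3\max\{\lambda,1\}$, so
\[
K(\ell,t)\le K(r,t)+3K(\max\{\lambda,1\},t).
\]
As $K(1,t)\le K(r,t)$, the theorem follows.
\end{IEEEproof}

The quantity $K$ has a simple meaning. A coalition that loses its members one at a time passes through every size. At size $m$, the departing member is on the decoder's list with probability about $\min\{1,r/m\}$. About $K(r,t)$ members are identified in this way, and the sum of their fingerprints must contain nearly all the information about their identities.

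\begin{corollary}
Fix $0<\epsilon\le1/2$ and let $r=1$. For large $M$ and $4\le t\le M$, the optimal rate $(\log M)/n$ is $\Theta(\log\log t/\log t)$. For $t=M$, the optimal length is $\Theta(\log^2M/\log\log M)$.
\end{corollary}

When many pirates are to be traced, the same encoder and the same converse agree in the leading constant.

\begin{theorem}\label{th:sharp}
Consider any sequence of parameters with $r\le t\le M$ such that
\[
r\to\infty,\qquad\log r=o(\log M),\qquad\epsilon\to0,\qquad\ln(1/\epsilon)=o(r).
\]
Put $K=K(r,t)\sim r\ln(et/r)$. Then both $n^{\rm av}(M,t,r,\epsilon)$ and $n^{\rm lin}(M,t,r,\epsilon)$ equal
\[
(2+o(1))\,\frac{K\log(M/\sqrt t)}{\log K}.
\]
\end{theorem}

Here $\ell\sim r$, so this $K$ is asymptotic to the one in Theorem~\ref{th:order}.

\begin{IEEEproof}
Since $\log(M/\sqrt t)\ge\frac12\log M$, additive terms $o(\log M)$ in this factor are negligible.

\medskip\noindent Achievability:
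Use the encoder above with
\[
\eta=\Big(\frac{\ln(r/\epsilon)}r\Big)^{1/4}\to0,\qquad\theta=\frac r{1-\eta}.
\]
Then $\theta\ge\eta^{-2}$. If $t<\theta$, increase $t$ to $\lceil\theta\rceil$, which changes $K$ by a factor $1+o(1)$. The bound \eqref{eq:err} is at most $2r(\epsilon/r)^{1/(3\eta)}$, and this is eventually at most $\epsilon$. Moreover
\[
s\sim\eta r,\qquad L\sim\eta^{-1}\ln(et/r)\to\infty,\qquad Ls\sim K .
\]
Choose
\begin{equation}\label{eq:dh}
d=\lfloor\log L-\log\log L\rfloor,\qquad h=\lfloor d/2-d^{2/3}\rfloor .
\end{equation}
Then $B\sim2^d$, $G\to\infty$, $2^dG\sim L$ and $\log q\sim\frac12\log L$. In particular $\log(q\sqrt s)\sim\frac12\log K$. From $b_j\le b_*(1+\eta)^j$ we get
\[
\frac1G\sum_{i=1}^G\log b_{\min\{iB,L\}}\le\log\frac{\theta M}t+\frac{(G+1)B}2\log(1+\eta)=\log\frac M{\sqrt t}+o(\log M).
\]
Both $\log(s\log M)$ and $\log K$ are $o(\log M)$. Hence \eqref{eq:nu} gives
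\[
n=2^d\sum_i\nu_i\le(1+o(1))\frac{Ls\log(M/\sqrt t)}{\frac12\log K},
\]
which is the required bound.

\medskip\noindent Converse:
Replace $t$ by $\min\{t,\lfloor M/2\rfloor\}$. Since $r=M^{o(1)}$, this changes the claimed length by a factor $1+o(1)$. Now apply \eqref{eq:convr} with $\delta=1/\log K$.
\end{IEEEproof}

For $r=t$, Theorem~\ref{th:sharp} gives the familiar coin weighing length $(2+o(1))t\log M/\log t$. At the other end, for $t=M$, it gives $(1+o(1))r\ln^2M/\ln(r\ln M)$.

\section{Low Complexity Tracing of One Pirate}\label{sec:fast}

The decoder of Section~\ref{sec:main} searches over sets of $s$ users. For $r=1$ and positive weights, this search can be avoided.

\begin{theorem}\label{th:fast}
Let $t\to\infty$, $t\le M$ and $1/t\le\epsilon\le1/2$. There is a code of length
\[
n=(2+o(1))\ln\frac{2e}\epsilon\cdot\frac{\ln t\,\log M}{\log\log t}
\]
that traces one pirate with error probability at most $\epsilon$ under all linear attacks with positive weights. Its decoder uses $O(n\log\log t)$ exact arithmetic operations and comparisons. It does not need the key, and under these attacks it never accuses an innocent user.

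Conversely, if in addition $\epsilon\to0$, $\ln(1/\epsilon)=(\ln t)^{o(1)}$ and $\log t=o(\log M)$, then
\[
n^{\rm av}(M,t,1,\epsilon)\ge\Big(\frac{12}{\pi^2}-o(1)\Big)\ln\frac1\epsilon\cdot\frac{\ln t\,\log M}{\log\log t}.
\]
\end{theorem}

The code is thus order-optimal by Theorem~\ref{th:order}. Under the additional conditions, it is within a factor $\pi^2/6+o(1)$ of the optimum.

\begin{IEEEproof}
Put
\[
\beta=e^{(\ln\ln t)^2},\quad L=\Big\lceil\frac{\ln t}{\ln\beta}\Big\rceil,\quad\alpha=\ln\frac4\epsilon,\quad m_0=6\alpha\beta,\quad\lambda=\frac{\ln(2e/\epsilon)}{1-1/\ln t},
\]
and $I=\lceil\lambda\ln(m_0\ln t)\rceil$. Choose $d$ and $h$ by \eqref{eq:dh}.

\medskip\noindent\textbf{Encoder:}
Each user independently draws a level in $[L]$, which is at most $j$ with probability $\beta^{j-L}$. Each level has slots $0,\dots,I$. A user joins slot $i$ of its level with probability $p_i=e^{-i/\lambda}$, independently for each $i$.

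Let $\mathbf e(u)$ be the vector of digits of $u-1$ in base $2^{h-1}$. The \emph{label} of $u$ consists of the digit $1$, the vector $\mathbf e(u)$, and the digits of $\|\mathbf e(u)\|^2$, with each field padded to a common length. The inner word of $u$ contains the label in every slot that $u$ joins, and zeros in the other slots. After multiplication by $2^{1-h}$, all its symbols lie in $\mathcal A_h$. Lemma~\ref{lem:mux} gives the fingerprints.

A label has $(1+o(1))(\log M)/h$ digits. Also $h\sim\frac12\log\log t$, $I+1\sim\lambda\ln\beta$ and $2^dG\sim L\sim\ln t/\ln\beta$. Multiplying these gives the stated length.

\medskip\noindent\textbf{Decoder:}
A fast Walsh--Hadamard transform of each block gives all the vectors $\Phi_j\mathbf y$ in $O(nd)$ operations. Find the first $j$ with $\Phi_j\mathbf y\ne\mathbf 0$. This is the first level that contains a pirate, because the weights are positive and every user joins slot $0$.

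In each slot of this level whose leading entry is nonzero, divide by that entry. The result gives the weighted mean $\bar{\mathbf e}$ of $\mathbf e(u)$, and the weighted mean of $\|\mathbf e(u)\|^2$, over the pirates in the slot. The second mean equals $\|\bar{\mathbf e}\|^2$ exactly when the slot contains a single pirate. This is the moment test of \cite{Gan}. If some slot passes the test, output the user with digits $\bar{\mathbf e}$ from one such slot. Otherwise output nobody.

\medskip\noindent Achievability:
Fix a coalition of size $m\le t$. Let $j^*$ be the first $j\in[L]$ with $m\beta^{j-L}\ge\alpha$, or let $j^*=L$ if there is none. Since $m\beta^{1-L}\le\beta$, the number of pirates in levels $1,\dots,j^*$ has mean at most $\alpha\beta$. This number is zero with probability at most $e^{-\alpha}=\epsilon/4$. It exceeds $m_0$ with probability at most $2^{-m_0}\le\epsilon/4$.

Suppose then that the first occupied level has $m'\le m_0$ pirates. Slot $i$ contains exactly one of them with probability $F(i)$, where
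\[
F(x)=m'e^{-x/\lambda}\big(1-e^{-x/\lambda}\big)^{m'-1}.
\]
The function $F$ is unimodal and at most $1$. Therefore
\[
\sum_{i=0}^IF(i)\ge\int_0^IF(x)\,dx-1=\lambda(1-p_I)^{m'}-1\ge\lambda\Big(1-\frac1{\ln t}\Big)-1=\ln\frac2\epsilon .
\]
The slots are independent, so all of them fail with probability at most $\epsilon/2$. The total error probability is at most $\epsilon$.

\medskip\noindent Converse:
Apply \eqref{eq:conve} with $r=1$, $\delta=1/\log\log t$ and the new value $\lambda=(6/\pi^2)\big(\ln(1/\epsilon)-\sqrt{\ln(1/\epsilon)}\big)$. Then $\epsilon'\to0$, and the bracket is $(1-o(1))\log M$. By \eqref{eq:tau}, we have $\tau\ge(1-o(1))\lambda\ln t$. The bound follows because $x/\log(52x/\delta)$ increases for $x\ge1$ and $\log(52\lambda\ln t/\delta)\sim\log\log t$.
\end{IEEEproof}

\section{Pirates Who Compare Their Copies}\label{sec:inf}

So far, the attack was fixed independently of the key. Pirates who could recognize their levels might instead agree that only the members of one crowded level take part. In an \emph{informed linear attack}, a fixed set of at most $t$ users first sees its fingerprints. It then chooses, by any randomized rule, a nonempty subset $U$ and nonzero weights on $U$. Success is defined with respect to $U$, as before.

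\begin{theorem}\label{th:inf}
Let $0<\epsilon\le1/2$.
\begin{enumerate}
\item Fix $t,r,\epsilon$ and the parameters $\eta,\theta,d,h$, and let $M\to\infty$. A code of Section~\ref{sec:main} with length $n$ and error probability at most $\epsilon$ can be turned into a code of length $n+o(n)$ whose error probability under informed linear attacks is at most $\epsilon+o(1)$.
\item For all $r\le t\le M$, any code with length $n$ and error probability at most $\epsilon$ under linear attacks can be turned into a code of length $O((n+t)\log(nt/\epsilon))$ whose error probability under informed linear attacks is at most $3\epsilon$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
In both parts, the new decoder recovers $\sum_uw_u\mathbf x_u$ and runs the old decoder. Failure therefore depends only on the old key and on the chosen attack. It suffices to show that the joint law of the old key and the pirates' view is close, in total variation, to a law under which they are independent. Under such a law the error probability is at most $\epsilon$.

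\emph{Part 1.}
The zero-error code used for $\theta>t$ needs no change, so consider the code with levels. Append $\lceil\log n\rceil$ dummy columns of independent uniform signs. Repeat each of them an independent number of times, uniform on $\{1,\dots,\lceil n^{2/3}\rceil\}$. Add all-ones columns until the length is $n+\lceil\log n\rceil\lceil n^{2/3}\rceil$, and apply a secret uniform permutation to the positions.

Suppose that there are $m$ pirates. For each pattern in $\{\pm1\}^m$ other than the all-ones pattern, count the columns that show this pattern to them. Their view is a uniform arrangement of columns with these counts.

Given the ranks, the blocks of Lemma~\ref{lem:mux} are independent, and the entries in any one column are independent uniform signs. Since $2^d$ is fixed, the contribution of the old code to each count has mean $n2^{-m}$ and variance $O(n)$. With probability $1-o(1)$, every pattern occurs among the dummy columns. Each count then has its own uniform summand with $\lceil n^{2/3}\rceil$ possible values.

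Shifting such a summand by an integer $k$ changes its law by at most $|k|/n^{2/3}$. Hence replacing every old contribution by $\lfloor n2^{-m}\rfloor$ changes the joint law by $O(n^{-1/6})+o(1)$. After this replacement, the view is independent of the old key.

\emph{Part 2.}
Let $n_1=\lceil et\ln(t/\epsilon)\rceil$ and $Q=\lceil nt/\epsilon\rceil$. Give each user an independent vector $\mathbf s_u\in\{0,1\}^{n_1}$ of independent Bernoulli($1/t$) entries. Draw a secret uniform matrix $A\in\{0,\dots,Q-1\}^{n\times n_1}$. The new fingerprint of $u$ consists of the bit $1$, the vector $\mathbf s_u$, and the fixed-length binary expansions of the entries of
\[
\mathbf v_u=\mathbf 1+\mathbf x_u+A\mathbf s_u .
\]
All bits are then mapped to $\pm1$. The length is as stated. Linear functions of the forgery give $\sum w_u$, $\sum w_u\mathbf s_u$ and $\sum w_u\mathbf v_u$, and hence $\sum w_u\mathbf x_u$.

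Call a position \emph{private} to pirate $u$ if $\mathbf s_u$ is $1$ there and the vectors of all the other pirates are $0$ there. A given position is private to $u$ with probability at least $1/(et)$. So, except with probability $\epsilon$, we can choose a private position for every pirate.

Let $A'$ be the matrix whose column at the chosen position of $u$ is $\mathbf x_u$, for each pirate $u$, and whose other columns are zero. Then $\mathbf v_u=\mathbf 1+(A+A')\mathbf s_u$ for every pirate. Given the old key and the vectors $\mathbf s_u$, the laws of $A+A'$ and $A$ differ by at most $nt/Q\le\epsilon$. With $A$ in place of $A+A'$, the view is independent of the old key. The total error probability is at most $3\epsilon$.
\end{IEEEproof}

The parameters chosen in Theorems~\ref{th:order} and~\ref{th:sharp} depend only on $t,r,\epsilon$. Part 1, applied with $\epsilon/2$, therefore extends both rate estimates to informed attacks, provided that $M\to\infty$ first. For fixed $r$ and $\epsilon$ and arbitrary $t$, Part 2 gives length $t+\log M$ up to factors polynomial in $\log t$ and $\log\log M$.

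\section{Conclusion}\label{sec:con}

Under the averaging attack, the length needed to trace part of a coalition is governed by the effective size $K$. We determined this length up to a constant factor for $\ell\le M^{1/8}$, and up to a factor $1+o(1)$ under the conditions of Theorem~\ref{th:sharp}. Several questions remain. For one pirate, the leading constant is not determined, and Theorem~\ref{th:fast} leaves a gap of $\pi^2/6$ in its range. For informed attacks with $t$ growing with $M$, we do not know whether the additive term in $t$ is necessary. Finally, all our decoders use the exact value of the forgery, and we make no claim about additive noise.

\appendix[Proof of Lemma~\ref{lem:inner}]

We use a Littlewood--Offord argument, as is usual for sparse linear independence (cf.\ \cite{BM}). Let $Z_1,\dots,Z_k$ be independent and uniform on the alphabet, and let $c_1,\dots,c_k$ be nonzero real numbers. By the symmetry of the alphabet, we may take them positive. The solutions of $\sum_ic_iZ_i=0$ then form an antichain in the product of $k$ chains with $q$ elements each. A middle layer is a largest antichain in this product \cite{dB}, and it has at most $c_0q^{k-1}/\sqrt k$ elements for an absolute constant $c_0$ \cite{And}. Conditioning on all the variables but one also gives the probability bound $1/q\le1/2$. Thus
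\begin{equation}\label{eq:LO}
P\Big(\sum_ic_iZ_i=0\Big)\le2^{-\varphi(k)},\qquad\varphi(k)=\max\big\{1,\log(q\sqrt k/c_0)\big\}.
\end{equation}

Define $\psi(q,s)=\max_{1\le j\le s}j/\varphi(j)$, which is at most $s$. If $j<s/\log^2(2qs)$, then $j/\varphi(j)\le s/\log^2(2qs)$. For the remaining $j$,
\[
\varphi(j)\ge\log(q\sqrt s)-\log\log(2qs)-\log c_0 .
\]
This proves the asymptotic bound on $\psi$. The uniform bound follows from it and from $\psi\le s$.

Write $\nu=\nu(N)$. By \eqref{eq:nu}, we have $\nu\le24s\log M\le(s\log M)^2$.

If the conclusion of the lemma fails, there is a minimal dependent set of $k\le2s$ users, at most $s$ of whom lie outside $V$. Put $j=\min\{k,s\}$, so that $j\le k\le2j$. At least $k-j$ members of the set lie in $V$, so there are at most $N^js^k$ candidate sets.

Fix one candidate. If it is minimally dependent, then some $k-1$ coordinates of its words already have rank $k-1$. These coordinates determine the dependency up to scale, and all its coefficients are nonzero. Given these coordinates, each of the other $\nu-k+1$ coordinates satisfies the dependency independently, with probability bounded by \eqref{eq:LO}. There are at most $\nu^k$ choices of the coordinates. Hence the sets of size $k$ contribute at most
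\[
N^j(s\nu)^k\,2^{-\varphi(k)(\nu-2s)}\le\big(N(s\log M)^6\big)^j\,2^{-\varphi(j)(\nu-2s)}.
\]
By \eqref{eq:nu} and the definition of $\psi$,
\[
\varphi(j)(\nu-2s)\ge2s+j\log\big(N(s\log M)^9\big).
\]
So each value of $k$ contributes at most $4^{-s}(s\log M)^{-3}$. Summing over the $2s$ values of $k$ proves the lemma. \hfill$\blacksquare$

\end{document}
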